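# An Anna Karenina Principle for Aggregation Rules: Mistake Bounds Without Ground Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that collects answers from a crowd must choose a rule for aggregating them, usually without ever learning the correct answers. We ask how well it can choose when a worker's accuracy may change arbitrarily from question to question.

Suppose that labels come from a finite set, and that on each question the workers answer independently and are each correct with probability at least 1/2. Let $G$ be any finite class of rules that treat the labels symmetrically. We give an online algorithm that receives no feedback and makes $O(M+\ln|G|)$ mistakes in expectation. Here $M$ is the expected number of mistakes of the best rule in $G$ when an adversary may change one answer per question. The constant does not depend on the number of workers, questions or labels.

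The bound fails without the adversary, and cannot be attained by choosing a rule from the expected pairwise distances between workers. The result is information-theoretic: the constant is large, and the algorithm is not computationally efficient.

## 1 Introduction

Suppose that volunteers are asked to name the species in a stream of wildlife photographs. One volunteer knows owls and another knows moths. Some pictures are blurred, and some suggest a tempting wrong answer. The organizers could take a plain vote, weigh the volunteers, or trust different volunteers on different kinds of picture. Verified answers would let them compare these options, but none are available.

Meir et al. (2023) propose to judge workers by their proximity to one another. Their *Anna Karenina principle* says that a worker's expected average distance from the others equals her own expected error, up to a constant and a bias term. This gives a simple weighting algorithm for general labels.

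Their paper leaves two matters open. Its general-domain guarantees concern the competence of workers rather than the aggregated answer. Also, its experiments find that the best algorithm changes from one dataset to the next, so a user would seem to need the ground truth in order to pick one.

We address both by proving a principle of the same kind for *rules*. Call the *robust fault* of a rule its error probability when an adversary may change one answer.

**Theorem (Anna Karenina principle for rules, informal).** *Consider two explanations of the same distribution of answers. In each, the workers are independent given the question and are correct with probability at least 1/2. Take one label-symmetric rule for each explanation. The probability that the two rules disagree is at most a constant times the sum of their robust faults, each measured under its own explanation.*

So the data need not reveal which explanation is right. Any two rules that can credibly claim a small robust fault give almost the same answers.

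### 1.1 Contribution and paper structure

Section 2 defines the model. It is somewhat wider than the one above. It allows some dependence between workers, and it only requires the truth to be each worker's most likely answer, with probability at least a known $\rho>0$. Section 3 proves the principle.

Section 4 turns the principle into an algorithm and proves the main result, Theorem 5. Without feedback, the expected number of mistakes is $O(M/\rho+\ln|G|)$, with $M$ and $G$ as in the abstract. For the class of all weighted plurality rules on $n$ workers, the additive term is $O(n^2)$. A coordinatewise version covers rankings, bitmaps and bounded numerical scales.

Section 5 gives impossibility results. The adversary in the benchmark can be neither removed nor replaced by the dismissal of one fixed worker. The term $\ln|G|$ is needed in general, and expected pairwise distances do not suffice.

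The main technical step is an inequality on the Boolean cube whose constant does not depend on the dimension. It is proved in Appendix A.

### 1.2 Related work

**Fixed competence.** In the model of Dawid and Skene (1979), a worker's error rates are the same on all questions. They can be estimated from agreement statistics (Parisi et al. 2014), and the optimal error exponent is known (Gao, Lu and Zhou 2016). For Gaussian workers with enough questions, Chierichetti et al. (2014) and Compton and Valiant (2024) nearly match an oracle that knows the variances but loses its best worker. Handicapping the oracle in this way recalls Bulow and Klemperer (1996).

**Question-dependent competence.** Parametric models of difficulty have been analyzed by Khetan and Oh (2016), and item-response models remain in use (Wullschleger et al. 2026). The closest work to ours is that of Shah, Balakrishnan and Wainwright (2016). They allow any binary accuracy matrix that is monotone under one ordering of the workers and one ordering of the questions. For accuracies of at least 1/2, they find the minimax rate of a difficulty-weighted loss up to logarithms. They list multi-class labels and error exponents that adapt to the signal among the limitations of their analysis.

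We assume no ordering, allow any number of labels, and bound the ordinary number of mistakes relative to a benchmark on the given instance. Within their own models, several of these works have sharper constants and efficient algorithms.

**Learning without feedback.** With feedback, $O(M+\ln|G|)$ is the classical bound of Littlestone and Warmuth (1994), and it needs no handicap. Liu and Helmbold (2019) replace feedback by peer answers, whose error rates they estimate under the assumption that these are constant over time. Dasgupta, Littman and McAllester (2001) bound error by the disagreement of two conditionally independent views. The rules we compare may use the same workers. We know of no earlier bound of the form in Theorem 5.

**Techniques.** We use minimax tests between convex sets of distributions, following Le Cam (1973) and Birgé (1983). Our update is of the product form studied by Cesa-Bianchi, Mansour and Stoltz (2007). Lemma 10, on convexity of entropy, is known (Hillion 2014; Samson 2020; see also Léonard 2013), and we prove the case we need. The idea of moving mass to show that a convex-like density cannot stay flat was suggested by the work of Eldan and Lee (2018).

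## 2 Preliminaries

There are $n$ workers and a finite label set $Z$. A *question* is a probability distribution $P$ over pairs $(z,s)$, where $z\in Z$ is the ground truth and $s\in Z^n$ lists the answers. We write
$$p_a(s)=P(z=a,\,s),\qquad \bar p(s)=\sum_a p_a(s).$$
For a second question $Q$ we write $q_a$ and $\bar q$. The vector $s^{i\to a}$ is $s$ with answer $i$ replaced by $a$, and $n_a(s)$ is the number of answers equal to $a$.

**Noise model.** In the basic case $z$ is fixed, the answers are independent, and for every worker $i$ and label $b$,
$$\Pr[s_i=z]\ge\max\{\rho,\ \Pr[s_i=b]\}.$$
Nothing else is assumed about the wrong answers. We use only three consequences of this.

**Definition.** A nonnegative measure $P$ on $Z\times Z^n$ is *$\rho$-admissible*, for $0<\rho\le1$, if for all $a$, $s$ and $i\ne i'$:

- **(A1)** $p_a(s)\le p_a(s^{i\to a})$.
- **(A2)** $p_a(s^{i\to a})+p_a(s^{i'\to a})\le p_a(s)+p_a(s^{i\to a,\,i'\to a})$.
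- **(A3)** $\rho\sum_{c\in Z}p_a(s^{i\to c})\le p_a(s^{i\to a})$.

In the basic case (A1) and (A3) are immediate, and the difference of the two sides of (A2) is a product of nonnegative factors. The conditions are linear, so they also hold for mixtures. In particular, a question may have a hidden topic or difficulty that affects all workers.

Independent workers with accuracy at least 1/2 give $\rho=1/2$ for every $Z$. Also, (A1) always implies (A3) with $\rho=1/|Z|$.

**Rules and their fault.** A *rule* is a map $g:Z^n\to Z$ that is *neutral*, meaning that $g(\sigma s)=\sigma g(s)$ for every permutation $\sigma$ of the labels. An example is weighted plurality among the labels that appear, with ties going to the tied label whose first supporter has the lowest index.

We say that $s$ is *safe for $a$* under $g$, and write $s\in S_a(g)$, if $g(s')=a$ for every $s'$ that differs from $s$ in at most one answer. The *robust fault* of $g$ is
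$$F_P(g)=\sum_a\ \sum_{s\notin S_a(g)}p_a(s).$$
For weighted plurality, it is at most the probability that the truth fails to lead by more than twice the largest weight. The handicap is mild for rules in which a single answer is rarely decisive. A rule that copies one worker has robust fault 1.

A measure is *invariant* if it is unchanged when the same permutation of labels is applied to $z$ and $s$. Averaging $P$ over all permutations makes it invariant. This preserves admissibility, $F_P(g)$ and $P[g\ne h]$.

**Aggregation.** Questions $j=1,\dots,m$ arrive in order. The *history* before question $j$ consists of the earlier answers and any public information, such as the text of question $j$ and the workers assigned to it. We assume that the conditional law of $(z_j,s_j)$ given the history is $\rho$-admissible. It may otherwise be chosen adversarially. The algorithm sees $s_j$ and outputs $\hat z_j$. It never sees $z_j$.

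A *policy* $g$ selects a rule $g_j$ as a function of the history. A fixed rule is a policy. So is weighted plurality with weights computed from earlier answers, for instance by the algorithm of Meir et al. We write
$$M(g)=\mathbb E\,\bigl|\{j\le m:\ s_j\notin S_{z_j}(g_j)\}\bigr|.$$

## 3 Comparing Rules

We can observe whether a rule's output survives the change of one answer, but this does not certify the output. Among $n$ workers who all toss coins, the majority survives with probability $1-O(n^{-1/2})$ and is wrong half the time. We therefore compare rules through the explanations that support them.

Fix $\varepsilon=1/500$ and $\kappa=1.01$. The visible difference between two explanations is measured by
$$\Delta(P,Q)=\sum_{s:\ |\bar p(s)-\bar q(s)|>\varepsilon(\bar p(s)+\bar q(s))}\bigl(\bar p(s)+\bar q(s)\bigr).$$
It is zero when they give the same distribution of answers.

**Theorem 1 (Anna Karenina principle for rules).** *Let $P,Q$ be invariant $\rho$-admissible measures, of any total masses. For any two rules $g,h$,*
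$$P[g\ne h]+Q[g\ne h]\ \le\ \frac{5\cdot10^5}{\rho}\bigl(F_P(g)+F_Q(h)\bigr)+10^3\,\Delta(P,Q).$$

To see the idea, suppose that on some set of answer vectors, $P$ is confident that the truth is $a$ and $Q$ is confident that it is $b$. If the two explain the same data, then $p_a\approx q_b$ on this set. Changing answers from $b$ to $a$ raises $p_a$ and lowers $q_b$, so both must be almost flat there. The following lemma bounds the mass of such a flat region.

For a family $A$ of subsets of a finite set $T$, let $\partial A$ consist of the sets outside $A$ that arise by removing one element from a member of $A$.

**Lemma 2 (Cube inequality).** *Let $p,q:2^T\to[0,\infty)$, where $p$ is nondecreasing and supermodular and $q$ is nonincreasing. Suppose that $p>0$ and $p/\kappa\le q\le\kappa p$ on $A\subseteq 2^T$. Then*
$$\sum_{x\in A}q(x)\le200\Bigl(\sum_{x\notin A}\min\{p(x),q(x)\}+\sum_{x\subseteq T}\min\{p(x),p(T\setminus x)\}+\sum_{x\in\partial A}q(x)\Bigr).$$

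The proof is in Appendix A. We will apply the lemma to every pair of labels. The next lemma lets us add the results without losing a factor of $|Z|$.

**Lemma 3.** *Let $r_a(s)$ be the number of labels $b\ne a$ with $n_b(s)\ge\max\{n_a(s),1\}$. For every $\rho$-admissible $P$ and rule $g$,*
$$J_P(g):=\sum_s\sum_{a\ne g(s)}r_a(s)\,p_a(s)\ \le\ \frac2\rho\,F_P(g).$$

*Proof.* Each label counted by $r_a(s)$ has at least $(n_a(s)+1)/2$ supporters. Hence
$$r_a(s)\le\sum_{i:\,s_i\ne a}\frac{2}{n_a(s)+1}.$$
If $g(s)\ne a$ and $s_i\ne a$, then $t=s^{i\to a}$ lies outside $S_a(g)$, and $n_a(t)=n_a(s)+1$. Group the terms by $(a,t,i)$ and apply (A3):
$$J_P(g)\le\sum_a\sum_{t\notin S_a(g)}\ \sum_{i:\,t_i=a}\frac2{n_a(t)}\sum_{c\ne a}p_a(t^{i\to c})\le\frac2\rho\sum_a\sum_{t\notin S_a(g)}p_a(t).\qquad\square$$

*Proof of Theorem 1.* Put
$$u(s)=\sum_{a:\,s\notin S_a(g)}p_a(s)+\sum_{b:\,s\notin S_b(h)}q_b(s),\qquad U=\sum_su(s)=F_P(g)+F_Q(h).$$
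Note that $u(s)$ includes $p_a(s)$ for every $a\ne g(s)$, and $q_b(s)$ for every $b\ne h(s)$.

For labels $a,b$, possibly equal, define
$$A_{ab}=\{s\in S_a(g)\cap S_b(h):\ p_a(s)>0,\ \ p_a(s)/\kappa\le q_b(s)\le\kappa p_a(s)\}.$$
Call $s$ *clean* if it lies in one of these sets. Let $\beta$ be the sum of $\bar p+\bar q$ over the vectors that are not clean.

*Step 1: vectors that are not clean.* We claim that
$$\beta\le500\,U+\Delta(P,Q).\tag{1}$$
It suffices to show that $s$ is clean whenever $|\bar p-\bar q|\le\varepsilon(\bar p+\bar q)$ and $u<\varepsilon(\bar p+\bar q)$ at $s$.

Rescale so that $\bar p(s)+\bar q(s)=2$. Both terms then lie in $[1-\varepsilon,1+\varepsilon]$, and $u(s)<2\varepsilon$. So $s$ is safe for some $a$ under $g$ and for some $b$ under $h$. Moreover, $p_a(s)$ and $q_b(s)$ lie in $[1-3\varepsilon,1+\varepsilon]$. Since $(1+\varepsilon)/(1-3\varepsilon)<\kappa$, we have $s\in A_{ab}$.

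*Step 2: reduction to cubes.* Fix $a\ne b$. Partition $Z^n$ according to the set $T=\{i:s_i\in\{a,b\}\}$ and the answers outside $T$. Within one part, identify $s$ with $x=\{i:s_i=a\}\subseteq T$.

By (A1) and (A2), $p_a$ is nondecreasing and supermodular on this cube, and $q_b$ is nonincreasing. Passing from $x$ to $T\setminus x$ swaps the labels $a$ and $b$, so invariance gives $p_a(T\setminus x)=p_b(x)$.

If $T=\emptyset$, the swap fixes $s$, and neutrality rules out $g(s)=a$. These parts do not meet $A_{ab}$, and we omit them.

Let $\Pi(s)$ be the set of ordered pairs $a\ne b$ with $n_a(s)+n_b(s)\ge1$. Summing Lemma 2 over all pairs and all remaining parts gives
$$\sum_{a\ne b}\sum_{s\in A_{ab}}q_b(s)\le200\,(\mathrm I+\mathrm{II}+\mathrm{III}),\tag{2}$$
where
$$\mathrm I=\sum_s\sum_{\substack{(a,b)\in\Pi(s)\\ s\notin A_{ab}}}\min\{p_a(s),q_b(s)\},\qquad
\mathrm{II}=\sum_s\sum_{(a,b)\in\Pi(s)}\min\{p_a(s),p_b(s)\},$$
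$$\mathrm{III}=\sum_{a\ne b}\sum_{s\in\partial A_{ab}}q_b(s).$$
The boundaries are taken within the cubes.

*Step 3: the three sums.* Split I into three kinds of terms.

- If $a=g(s)$ and $b=h(s)$, then $s$ is not clean. These terms total at most $\beta$.
- If exactly one of these equalities holds, use $q_b$ when $a=g(s)$ and $p_a$ when $b=h(s)$. These terms total at most $U$.
- If neither holds, use $p_a$ when $n_a\le n_b$ and $q_b$ otherwise. These terms total at most $J_P(g)+J_Q(h)$.

By Lemma 3, $\mathrm I\le\beta+3U/\rho$.

In II, the pairs that contain $g(s)$ contribute at most $2F_P(g)$. For any other pair, use a label of the pair with fewest supporters. These pairs contribute at most $2J_P(g)$. So $\mathrm{II}\le6U/\rho$.

In III, a vector $s\in\partial A_{ab}$ differs in one answer from a vector of $S_a(g)\cap S_b(h)$. Hence $g(s)=a$ and $h(s)=b$. So $s$ determines the pair $(a,b)$, and $s$ is not clean. This gives $\mathrm{III}\le\beta$.

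*Step 4: conclusion.* A clean $s$ with $g(s)\ne h(s)$ lies in some $A_{ab}$ with $a\ne b$. There $\bar p+\bar q\le u+(1+\kappa)q_b$. By (2),
$$P[g\ne h]+Q[g\ne h]\le\beta+U+402\,(2\beta+9U/\rho)\le805\,\beta+3619\,U/\rho.$$
Substituting (1) proves the theorem. $\square$

## 4 Aggregation

Theorem 1 refers to whole distributions on $Z^n$, which we cannot hope to learn from few questions. Convexity makes this unnecessary: one statistic for each pair of rules is enough.

**Lemma 4.** *Given $\rho$ and two rules $g,h$, there are functions $K_{gh},K_{hg}:Z^n\to[\frac12,\frac32]$ with $K_{gh}+K_{hg}=2$ such that every $\rho$-admissible question $P$ satisfies*
$$P[g\ne h]\le\frac{5\cdot10^5}\rho F_P(g)+10^9\,\mathbb E_P\ln K_{gh}(s),\tag{3}$$
*and also the same inequality with $g$ and $h$ exchanged.*

*Proof.* Let $\phi$ range over the functions $Z^n\to[-\frac12,\frac12]$ that are invariant under permutations of the labels. Let $P,Q$ range over the invariant $\rho$-admissible measures of mass at most 1. Define
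$$\Lambda=\sum_s\bigl[\bar p(s)\ln(1+\phi(s))+\bar q(s)\ln(1-\phi(s))\bigr],$$
$$\Psi(\phi;P,Q)=10^9\Lambda+\frac{5\cdot10^5}\rho\bigl(F_P(g)+F_Q(h)\bigr)-P[g\ne h]-Q[g\ne h].$$

Given $P$ and $Q$, take $\phi=\frac\varepsilon2\operatorname{sign}(\bar p-\bar q)$ on the vectors counted by $\Delta(P,Q)$, and $\phi=0$ elsewhere. This function is invariant. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$,
$$\Lambda\ge\Bigl(\frac{\varepsilon^2}2-\frac{\varepsilon^2}4\Bigr)\Delta(P,Q)=10^{-6}\Delta(P,Q).$$
So $\Psi\ge0$ by Theorem 1.

The function $\Psi$ is continuous, concave in $\phi$ and linear in $(P,Q)$. Both domains are compact and convex. By the minimax theorem, a single $\phi$ gives $\Psi\ge0$ for all $P,Q$.

Set $K_{gh}=1+\phi$ and $K_{hg}=1-\phi$. Taking $Q=0$ gives (3) for invariant $P$, and taking $P=0$ gives the exchanged inequality. Averaging a question over label permutations changes no term of (3), so invariance can be dropped. $\square$

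The algorithm repeatedly reweighs each rule by its weighted average score against all the others. It resembles the iterative algorithm of Meir et al., with rules in place of workers and $K$ in place of proximity.

> **Algorithm 1.**
> **Input:** a finite set $G$ of policies, and $\rho$.
>
> Set $w_1(g)=1/|G|$ for all $g\in G$. For $j=1,\dots,m$:
>
> 1. For each pair of distinct policies, obtain $K^j_{gh}$ and $K^j_{hg}$ from Lemma 4 for the rules $g_j,h_j$. Set $K^j_{gg}=1$.
> 2. Observe $s_j$. Output a label $\hat z_j$ that maximizes $\sum_{h:\,h_j(s_j)=\hat z_j}w_j(h)$.
> 3. Set $w_{j+1}(g)=w_j(g)\sum_hw_j(h)K^j_{gh}(s_j)$.

**Theorem 5 (Mistake bound without feedback).** *There is an absolute constant $C$ with the following property. Let $G$ be a finite set of policies that select neutral rules, and suppose each question is $\rho$-admissible given the history. Then Algorithm 1 satisfies*
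$$\mathbb E\,\bigl|\{j\le m:\hat z_j\ne z_j\}\bigr|\ \le\ C\Bigl(\frac1\rho\min_{g\in G}M(g)+\ln|G|\Bigr).$$
*One may take $C=2\cdot10^9$.*

*Proof.* Since $K^j_{gh}+K^j_{hg}=2$, the weights continue to sum to 1. Fix $g\in G$. By concavity of the logarithm,
$$\sum_j\sum_hw_j(h)\ln K^j_{gh}(s_j)\le\sum_j\ln\frac{w_{j+1}(g)}{w_j(g)}\le\ln|G|.$$

The weights $w_j$ and the functions $K^j$ are determined by the history. Apply (3) conditionally on the history, multiply by $w_j(h)$, and sum over $h$ and $j$. For $h=g$ the inequality is trivial. We obtain
$$\mathbb E\sum_j\sum_hw_j(h)\,\mathbf 1[h_j(s_j)\ne g_j(s_j)]\le\frac{5\cdot10^5}\rho M(g)+10^9\ln|G|.$$

If $\hat z_j\ne z_j$, the policies that answer correctly have total weight at most 1/2. Hence
$$\mathbf 1[\hat z_j\ne z_j]\le2\cdot\mathbf 1[g_j(s_j)\ne z_j]+2\sum_hw_j(h)\,\mathbf 1[h_j(s_j)\ne g_j(s_j)].$$
The expected number of mistakes of $g$ is at most $M(g)$. Summing over $j$ proves the theorem. $\square$

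The additive term does not grow with $m$. If some policy in $G$ is always safely correct, the algorithm makes $O(\ln|G|)$ expected mistakes over an unlimited stream.

### 4.1 Domain-specific results

**Weighted plurality.** For $v\in[0,\infty)^n$, let $g_v$ be weighted plurality with weights $v$.

**Corollary 6.** *For a fixed crowd of $n$ workers and $\rho$-admissible questions, there is an algorithm without feedback that makes*
$$O\Bigl(\rho^{-1}\min_vM(g_v)+n^2\Bigr)$$
*expected mistakes. In particular, suppose the labels are binary, all answers are independent, and worker $i$ answers question $j$ correctly with probability $(1+\theta_{ij})/2$, for an arbitrary matrix $\theta\in[0,1]^{n\times m}$. Then the bound is at most*
$$O\Bigl(n^2+\inf_{v\ne0}\sum_{j=1}^m\exp\Bigl(-\frac{\bigl(\sum_iv_i\theta_{ij}-2\|v\|_\infty\bigr)_+^2}{2\|v\|_2^2}\Bigr)\Bigr).$$

*Proof.* The rule $g_v$ is determined by the signs of $\langle v,e\rangle$ for $e\in\{-1,0,1\}^n$. An arrangement of at most $3^n$ hyperplanes in $\mathbb R^n$ has at most $(2\cdot3^n+1)^n$ faces. So there are $e^{O(n^2)}$ such rules, and Theorem 5 applies.

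With binary labels, $g_v$ is safely correct when the weighted margin of the truth exceeds $2\|v\|_\infty$. The second bound follows from Hoeffding's inequality. $\square$

**Complex labels.** For structured labels, an exactly correct answer may be rare, and error is measured by a distance. Suppose that $Z\subseteq\{0,1\}^L$ and that $d$ is the normalized Hamming distance.

For a binary rule $g$ applied coordinatewise, let $\bar M(g)$ be the expected sum, over questions, of the fraction of coordinates on which the answers are not safe for the true bit.

**Corollary 7.** *Suppose each coordinate of each question is a 1/2-admissible binary question given the history. Dependence between coordinates is unrestricted. For every finite set $G$ of neutral binary rules, a randomized algorithm without feedback outputs labels in $Z$ with*
$$\mathbb E\sum_jd(\hat z_j,z_j)=O\Bigl(\min_{g\in G}\bar M(g)+\ln|G|\Bigr).$$

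*Proof.* Run Algorithm 1 on one coordinate $\ell_j$ of each question, drawn uniformly and privately. Let $y_j\in\{0,1\}^L$ list the outputs that the weights $w_j$ would give on all the coordinates. Since $\ell_j$ is independent of $(y_j,z_j)$, the expectation of $d(y_j,z_j)$ equals the probability of a mistake on coordinate $\ell_j$. In the same way, the benchmark of this run is $\bar M(g)$.

Output the label $\hat z_j\in Z$ nearest to $y_j$. Then $d(\hat z_j,z_j)\le2d(y_j,z_j)$, and Theorem 5 gives the bound. $\square$

For independent workers, the hypothesis holds in each of these cases:

- Rankings under the Kendall-tau distance, if each worker orders each pair correctly with probability at least 1/2.
- Bitmaps under the Hamming distance, if each worker gets each pixel right with probability at least 1/2.
- Numbers on a finite, evenly spaced scale under absolute error, if the truth is a median of each worker's answer. Here numbers are written in unary.

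## 5 Limits

In this section labels are binary, the truth is uniform, and questions are independent and identically distributed. On each question some workers *know* the truth and the rest toss fair coins. Such questions are 1/2-admissible.

**The benchmark.** Theorem 5 cannot be strengthened in the following three ways.

**Proposition 8.** *Consider algorithms without feedback.*

*(a) With two workers, every algorithm makes at least $m/4$ expected mistakes on some instance in which one of two fixed rules never errs.*

*(b) For large $n$, there is a class $G$ of $\binom n3$ rules such that, for $m\ge\log_2n$, every algorithm makes $\Omega(\ln|G|)$ expected mistakes on some instance with $\min_gM(g)=0$.*

*(c) Let $B$ be the maximum, over workers $i$, of the least error probability of a rule that ignores $i$. For infinitely many $n$, every algorithm makes $\Omega(\sqrt n)\,Bm$ expected mistakes on some instance. The number of expected mistakes there is also linear in $m$.*

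*Proof.* (a) One worker always knows and the other guesses. The answers are uniform whichever worker knows. They disagree with probability 1/2, and then the two cases have opposite truths. So on every question the error probabilities in the two cases sum to at least 1/2.

(b) Let $G$ consist of the majority rules of all triples. A uniformly random triple $I$, fixed for all questions, knows. Its majority rule has $M=0$.

Consider the joint law of truths and answers on the first $t=\lfloor\frac12\log_2n\rfloor$ questions. Its $\chi^2$-divergence from the law in which everybody guesses is
$$\mathbb E\,2^{t|I\cap I'|}-1=O(n^{-1/2}),$$
where $I'$ is an independent copy of $I$. When everybody guesses, every algorithm makes $t/2$ expected mistakes. So here it makes at least $(\frac12-o(1))t$.

Part (c) is proved in Appendix B. $\square$

**Pairwise distances.** Meir et al. take the matrix of pairwise distances as the domain-independent summary of a dataset. When competence depends on the question, this summary can lose essential information.

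**Proposition 9.** *There are two instances with ten workers and the same expected pairwise distances such that:*

- *Any fixed, possibly randomized, aggregation function errs with probability at least $1/224$ on one of them. This includes any function chosen from the expected distances.*
- *Algorithm 1, with the same class of two rules, makes $O(1)$ expected mistakes on both, for every $m$.*

*Proof.* Split the workers into groups $N_1,N_2$ of five each. In the first instance, with probability 2/7 exactly the workers of $N_1$ know. Otherwise everyone knows except one uniformly random member of $N_1$. The second instance exchanges the groups.

In the first instance, two members of $N_1$ both know with probability $\frac27+\frac57\cdot\frac35=\frac57$. Two members of $N_2$ also both know with probability $\frac57$. Two workers from different groups both know with probability $\frac47$. These numbers determine the expected distances, and they are symmetric in the groups.

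In each instance, with probability $\frac27\cdot\frac1{32}=\frac1{112}$ the two groups are unanimous and opposed. On this event $N_1$ is right in the first instance and $N_2$ is right in the second. So the two error probabilities sum to at least 1/112.

Finally, the majority of $N_1$ has robust fault zero in the first instance, since at least four of its five answers are correct. The same holds for $N_2$ in the second. Apply Theorem 5 to these two rules. $\square$

## 6 Conclusion

Choosing a good aggregation rule does not require estimating the workers' competence. For conditionally independent workers who are right at least half the time, the classical mistake bound for learning with feedback survives the removal of all feedback. The price is a constant factor, a restriction to neutral rules, and one changed answer per question in the benchmark.

Three questions remain. We made no attempt to optimize the constant, and do not know its true size. The scores $K$ come from a convex program of size at least exponential in $n$, and the algorithm keeps a weight for every policy, so an efficient version would need further ideas. Finally, we do not know whether the factor $1/\rho$ is necessary.

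## Appendix A. The Cube Inequality

For a nonnegative measure $\mu$ on $2^T$, let $\operatorname{Ent}(\mu)=\sum_x\mu(x)\ln\mu(x)$. We write $x+i$ and $x-i$ for adding and removing an element.

A *downward coupling* of $\mu_0$ and $\mu_1$ is a nonnegative measure $\pi$ on pairs $(X,Y)$ with $Y\subseteq X$, whose marginals are $\mu_0$ and $\mu_1$ respectively. Its *midpoint measure* spreads the mass $\pi(X,Y)$ uniformly over the sets $x$ with $Y\subseteq x\subseteq X$.

**Lemma 10** (cf. Hillion 2014; Samson 2020). *If $\mu_0$ and $\mu_1$ have a downward coupling, then they have one whose midpoint measure $\mu$ satisfies*
$$\operatorname{Ent}(\mu)\le\tfrac12\operatorname{Ent}(\mu_0)+\tfrac12\operatorname{Ent}(\mu_1).$$

*Proof.* We may assume that some downward coupling is positive on every pair $Y\subseteq X$. Otherwise, add $\delta$ to every such pair, prove the lemma for the new marginals, and take a convergent subsequence as $\delta\to0$.

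Let $\pi$ minimize $\sum\pi\ln\pi$ among downward couplings. It is positive on every pair $Y\subseteq X$, because $u\ln u$ has derivative $-\infty$ at zero. Lagrange multipliers then give $\pi(X,Y)=\alpha(X)\gamma(Y)$ with $\alpha,\gamma>0$.

For $t\in[0,1]$ put
$$\varphi_t(x)=\sum_{X\supseteq x}\alpha(X)\,t^{|X\setminus x|},\qquad\psi_t(x)=\sum_{Y\subseteq x}\gamma(Y)(1-t)^{|x\setminus Y|},\qquad\mu_t=\varphi_t\psi_t.$$
This agrees with the given measures at $t=0$ and $t=1$, and $\mu_{1/2}$ is the midpoint measure. It suffices to show that $\operatorname{Ent}(\mu_t)$ is convex.

Drop the index $t$, and use primes for derivatives in $t$. Then
$$\varphi'(x)=\sum_{i\notin x}\varphi(x+i),\qquad\psi'(x)=-\sum_{i\in x}\psi(x-i).$$
The total mass is constant, so
$$\frac{d^2}{dt^2}\operatorname{Ent}(\mu_t)=\sum_x\mu''\ln\mu+\sum_x\frac{(\mu')^2}{\mu}.$$

Let $\sum^*$ run over triples $(y,i,l)$ in which $i\ne l$ both lie outside $y$. For such a triple put
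$$c=\varphi(y+i+l)\psi(y),\qquad r=\frac{\varphi(y+i)\varphi(y+l)}{\varphi(y)\varphi(y+i+l)},\qquad\tilde r=\frac{\psi(y+i)\psi(y+l)}{\psi(y)\psi(y+i+l)}.$$
Expanding $\mu''=\varphi''\psi+2\varphi'\psi'+\varphi\psi''$ shows that, for any function $\xi$,
$$\sum_x\mu''(x)\xi(x)=\sum\nolimits^*c\,\bigl[\xi(y)+\xi(y+i+l)-\xi(y+i)-\xi(y+l)\bigr].$$
Taking $\xi=\ln\varphi+\ln\psi$ gives
$$\sum_x\mu''\ln\mu=-\sum\nolimits^*c\,(\ln r+\ln\tilde r).$$

Next, $(\mu')^2/\mu=\psi(\varphi')^2/\varphi+\varphi(\psi')^2/\psi+2\varphi'\psi'$. Expand the two squares and discard their diagonal terms, which are nonnegative. This gives
$$\sum_x\frac{(\mu')^2}\mu\ge\sum\nolimits^*c\,(r+\tilde r-2).$$
The second derivative is therefore at least
$$\sum\nolimits^*c\,\bigl[(r-1-\ln r)+(\tilde r-1-\ln\tilde r)\bigr]\ge0.\qquad\square$$

*Proof of Lemma 2.* Fix $\lambda>0$ and define
$$D=\{q\ge\lambda\},\qquad V=\{p\ge\lambda/2\},\qquad\bar V=\{x:T\setminus x\in V\},\qquad H=D\cap V.$$
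The families $D$ and $\bar V$ are closed under taking subsets, and $V$ is closed under taking supersets. Also $A\cap D\subseteq H$. Put
$$N=|A\cap D|,\qquad L=|H\setminus A|,\qquad E=|V\cap\bar V|,\qquad W=|\partial A\cap D|.$$
We will show that
$$N\le37L+30E+191W.\tag{4}$$

*Step 1: moving $H$ downward.* Join $x\in H$ to $y\in D\setminus H$ when $y\subseteq x$. We claim that this bipartite graph has a matching that misses at most $E$ members of $H$.

Given $H'\subseteq H$, let $D'$ be the family of all subsets of members of $H'$. The neighborhood of $H'$ is $D'\setminus V$.

We use the Harris–Kleitman inequality (Kleitman 1966). Under the uniform measure, two subset-closed families are nonnegatively correlated, and a subset-closed family and a superset-closed family are nonpositively correlated. Since $|V|=|\bar V|$, it gives
$$|D'\cap V|\le|D'|\,|V|\,2^{-|T|}\le|D'\cap\bar V|.$$
Hence
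$$E\ge|D'\cap V|+|D'\cap\bar V|-|D'|\ge|D'\cap V|-|D'\setminus V|\ge|H'|-|D'\setminus V|.$$
The claim follows from the defect form of Hall's theorem.

Let $\mu_0$ be the counting measure on $D$. Obtain $\mu_1$ by moving the mass of each matched member of $H$ to its partner. Then $\mu_1$ takes values in $\{0,1,2\}$, and
$$\mu_1(H)\le E,\qquad\operatorname{Ent}(\mu_0)=0,\qquad\operatorname{Ent}(\mu_1)\le2(N+L)\ln2.$$
Lemma 10 provides a downward coupling $\pi$ whose midpoint measure $\mu$ satisfies
$$\operatorname{Ent}(\mu)\le(N+L)\ln2.\tag{5}$$
The measure $\mu$ is supported on $D$ and has total mass $|D|$.

*Step 2: midpoints leave $A$.* We claim that
$$\mu(A)-\mu(\partial A)\le N/20+L+E.\tag{6}$$

Consider the pairs $(X,Y)$ in the support of $\pi$. If $X\notin H$, no subset of $X$ lies in $A$. The pairs with $X\in H\setminus A$ have mass $L$, and those with $Y\in H$ have mass at most $E$.

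The remaining pairs have mass at most $N$. They satisfy $X\in A$ and
$$p(Y)<\lambda/2\le q(X)/2\le0.505\,p(X).$$
Fix such a pair, and let $x$ be uniform among the sets between $Y$ and $X$. It suffices to prove that
$$\Pr[x\in A]-\Pr[x\in\partial A]\le1/20.$$

Every $x\in A$ with $x\subseteq X$ satisfies
$$p(x)\ge q(x)/\kappa\ge q(X)/\kappa\ge p(X)/\kappa^2>0.98\,p(X).\tag{7}$$
For $R\subseteq X\setminus Y$, define
$$\Gamma(R)=1-\frac{p(X\setminus R)}{p(X)}.$$
This function is nondecreasing and submodular, with $\Gamma(\emptyset)=0$ and $\Gamma(X\setminus Y)\ge0.495$. Write $x=X\setminus R$ with $R$ uniform. By (7), $x\in A$ implies $\Gamma(R)<0.02$.

*Case 1: $\Gamma(\{i\})\ge0.02$ for some $i\in X\setminus Y$.* By (7), no subset of $X-i$ lies in $A$. So, among the sets between $Y$ and $X$, the map $x\mapsto x-i$ is an injection from $A$ into $\partial A$. Hence $\Pr[x\in A]\le\Pr[x\in\partial A]$.

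*Case 2: $\Gamma(\{i\})<0.02$ for every $i\in X\setminus Y$.* Let $\nu=\mathbb E\,\Gamma(R)$. Submodularity gives three facts:

- Every one-element increment of $\Gamma$ is less than 0.02.
- $\sum_{i\in R}\bigl(\Gamma(R)-\Gamma(R-i)\bigr)\le\Gamma(R)$.
- $\Gamma(R)+\Gamma\bigl((X\setminus Y)\setminus R\bigr)\ge\Gamma(X\setminus Y)$, so $\nu\ge0.2475$.

The Efron–Stein inequality on the uniform cube now yields
$$\operatorname{Var}\Gamma(R)\le\frac12\,\mathbb E\sum_{i\in R}\bigl(\Gamma(R)-\Gamma(R-i)\bigr)^2\le0.01\,\nu.$$
By Chebyshev's inequality,
$$\Pr[x\in A]\le\frac{0.01\,\nu}{(\nu-0.02)^2}\le\frac{0.002475}{0.2275^2}<\frac1{20}.$$
The middle step holds because the fraction decreases in $\nu$. This proves (6).

*Step 3: leaving $A$ costs entropy.* For $u\ge0$ and real $\theta$,
$$u\ln u-u+1\ge\theta u+1-e^\theta.$$
Sum this over $x\in D$ with $u=\mu(x)$. Take $\theta=-3$ on $A$, $\theta=3$ on $\partial A$, and $\theta=0$ elsewhere. Since $\mu(D)=|D|$,
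$$\operatorname{Ent}(\mu)\ge(1-e^{-3})N-(e^3-1)W-3\bigl(\mu(A)-\mu(\partial A)\bigr).$$
Combining this with (5) and (6) gives
$$(1-e^{-3}-\ln2-0.15)\,N\le(3+\ln2)L+3E+(e^3-1)W.$$
The coefficient on the left exceeds 0.1, and (4) follows.

*Step 4: integration.* Integrate (4) over $\lambda\in(0,\infty)$. The integrals of $N$, $L$, $E$ and $W$ are, respectively,
$$\sum_{x\in A}q(x),\qquad\sum_{x\notin A}\min\{2p(x),q(x)\},\qquad2\sum_x\min\{p(x),p(T\setminus x)\},\qquad\sum_{x\in\partial A}q(x).$$
This proves the lemma, with coefficients 74, 60 and 191 in place of 200. $\square$

## Appendix B. Dismissing One Worker Is Not Enough

We prove Proposition 8(c).

**Two functions.** Let $r$ be even. For a perfect matching of $[2r]$ with oriented edges, consider the following function on $r$-subsets:
$$\chi(I)=\prod_{\text{edges }(i,l)}\bigl(\mathbf 1[i\in I]-\mathbf 1[l\in I]\bigr).$$
Every function in the span of these satisfies
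$$\chi(I^c)=\chi(I),\qquad\sum_{I\subseteq x,\ |I|=r}\chi(I)=0\quad\text{whenever }|x|>r.\tag{8}$$
The second identity holds because $x$ contains both ends of some edge.

The span is the Specht module of shape $(r,r)$, whose dimension is the Catalan number $\binom{2r}r/(r+1)$ (Sagan 2001). Fix $r$ so large that this exceeds $2^r(1+r^2)$.

Let $\chi_1$ be the function of one matching. At most $2^r(1+r^2)$ sets of size $r$ meet some member of its support in at most one element. Choose a nonzero $\chi_2$ in the span that vanishes on all of these sets. Then any set in the support of $\chi_1$ and any set in the support of $\chi_2$ share at least two elements.

**The instances.** There are $t\ge2$ topics. Each ordered pair of distinct topics has its own block of $2r$ workers. Each topic also has two specialists, named $+$ and $-$. Thus $n=\Theta(t^2)$, and each worker is associated with at most two topics.

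A question draws a uniformly random topic $J$. Independently for every $J'\ne J$, it draws one $r$-set of knowers in block $(J,J')$ with probability proportional to $|\chi_1|$, and another in block $(J',J)$ with probability proportional to $|\chi_2|$. Let $\sigma$ be the product of the signs of the corresponding values of $\chi_1$ and $\chi_2$.

In the first instance, specialist $\sigma$ of topic $J$ also knows. In the second, specialist $-\sigma$ does. Everyone else guesses.

Call the question *split* if all guessers in the blocks of $J$ are wrong. This has probability $\tau=2^{-2r(t-1)}$.

**Lower bound.** Reveal $J$ to the algorithm, which can only help it.

If the question is not split, some block of $J$ has more than $r$ correct answers. By (8), $\sigma$ is then uniform given the truth and the block answers. So the answers have the same law in both instances.

If the question is split, then by (8) the block answers determine $\sigma$ and are independent of the truth. The two specialists' answers are then independent and uniform in both instances.

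The two instances therefore generate the same observations. On a split question where the specialists disagree, which has probability $\tau/2$, they have opposite truths. So every algorithm makes at least $\tau m/4$ expected mistakes on one of them.

**Upper bound on $B$.** Fix an instance and a worker $i$. Call a label *plausible* if there is a possible set of knowers all of whose members other than $i$ give that label. Output the plausible label if it is unique. Otherwise copy a fixed worker other than $i$. This rule is neutral and ignores $i$.

The truth is always plausible. Suppose the wrong label is plausible through a set $I'$, and let $I$ be the actual set of knowers. Then $I\cap I'\subseteq\{i\}$. Sets of knowers for different topics share at least two workers, so $I'$ belongs to topic $J$.

If $i$ is not associated with $J$, then $I'$ is the complement of $I$ in every block of $J$. By (8), the two sets have the same sign and so contain the same specialist. This contradicts $I\cap I'\subseteq\{i\}$.

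An error therefore requires that $i$ be associated with $J$, which has probability at most $2/t$. It also requires all guessers to be wrong in the blocks of $J$ that do not contain $i$, which has conditional probability at most $2^r\tau$. Hence $B\le2^{r+1}\tau/t$, and
$$\frac{\tau m}4\ge\frac{t}{2^{r+3}}\,Bm=\Omega(\sqrt n)\,Bm.\qquad\square$$
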